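# Optimal transformations of quantitative responses in related samples and their computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unrelated subjects, Liu and Wang (2025) found a transformation of the trait that is estimated once, is cheap, and makes the Burden and SKAT tests locally most powerful. We ask whether optimal power and low cost remain compatible when subjects are related. Our model has a Gaussian polygenic effect, i.i.d. errors of unknown density, and a fixed number of random genotypes that share the kinship matrix and obey a central limit condition. The kinship matrix may be dense or singular, but must leave an effective sample size of order $n$.

If the errors have finite Fisher information and more than two moments, one data-driven transformation of the whole phenotype vector attains the oracle local power among tests calibrated given the phenotype. If they are also log-concave and there are $o(n)$ covariates, polynomial time suffices. In general it does not, assuming that noisy 4-XOR is exponentially hard. We give a fixed smooth error density and sparse kinship matrices for which our test has power near one, while every subexponential-time test has power at most slightly above its size. Under a version of the assumption that is uniform in the noise level, this happens in an outbred three-generation pedigree.

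**Keywords:** Adaptive test; Linear mixed model; Local alternative; Pedigree; Statistical–computational gap.

## 1 Introduction

Traits in association studies are often far from Gaussian and are routinely transformed before testing, most often by the inverse normal transformation (McCaw et al., 2020). Liu and Wang (2025) set two goals for such a transformation in a biobank: the best power against weak signals, and a cost that scales. They meet both with the score function of the error density, estimated once from the null residuals and shared by all genes.

Large cohorts contain relatives, and are therefore analysed with mixed models (Loh et al., 2015). Liu and Wang leave the optimal transformation for this case open. Noting that kinship matrices are often sparse, they suggest transforming each subject separately and then fitting a mixed model. Behind this lies a more basic question: *can the two goals be met together at all once subjects are related?* For independent subjects there is no tension, because the score is a function of one variable. For relatives it is an $n$-dimensional integral involving an unknown density.

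Existing theory does not answer the question. Adaptive inference for independent data (Bickel, 1982) extends to time series and spatial autoregressions (Kreiss, 1987; Robinson, 2010), where a filter recovers independent innovations. A mixed model with non-Gaussian errors has no such filter. Han and Zhang (2026) treat empirical Bayes estimation under correlated Gaussian noise, with regret measured against a marginal oracle. Optimal testing requires the joint one. On the computational side, Moitra and Wein (2023) determine the best polynomial-time power in the spiked Wigner model under a low-degree conjecture. Bruna et al. (2021) and Song (2024) hide periodic structure in a Gaussian distribution to obtain hard learning and score estimation problems. In those constructions the distribution contains a secret and its period shrinks with the dimension. Ours is fully known and has a fixed error density.

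Our answer has three parts. Statistically, one transformation is still optimal, and not knowing the error density costs nothing to first order. We find the transformation by adding an artificial variant to the phenotype and keeping the candidate that detects it best. Computationally, the two goals are compatible for log-concave errors. Under a hardness hypothesis they are incompatible in general, even for sparse kinship. We also show, with no such hypothesis, that transforming subjects separately can lose almost all efficiency.

Section 2 describes the model. Section 3 derives and estimates the optimal transformation, and Section 4 gives the lower bounds. The proofs are in the supplementary materials that follow the discussion.

## 2 Background

### 2.1 The model and notations

We consider
$$Y=Z\alpha+G\beta+Xb+\epsilon,\qquad b\sim N(0,\theta I_r),\qquad G=Z\Gamma+XW. \tag{1}$$
The $n\times q$ covariate matrix $Z$ has full rank and contains the intercept. The $n\times r$ matrix $X$ is known, and $K=XX^\top$ is the kinship matrix. The variance $\theta>0$ is fixed and unknown. The errors are i.i.d. with a fixed density $f$ of finite variance. The number $p$ of variants is fixed, and $W$, $b$, $\epsilon$ are independent. Thus the tested variants are inherited through the same relationships as the polygenic background.

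We test $H_0:\beta=0$ against $\beta=h/\sqrt n$ at a fixed level $\alpha_0\in(0,1)$. Let $P_Z$ project onto the orthogonal complement of the columns of $Z$. Put $\tilde Y=P_ZY$, $\tilde X=P_ZX$ and $\tilde K=\tilde X\tilde X^\top$. Matrix norms are operator norms. Probabilities are under $H_0$ unless stated otherwise.

**Condition 1.** $r=O(n)$, $\operatorname{tr}K=O(n)$, and $\liminf n^{-1}\operatorname{tr}\{\tilde K(\tilde K+I)^{-1}\}>0$.

**Condition 2.** The rows of $W$ are centered and uncorrelated, with a common covariance $\Sigma\succ0$, and $W^\top W/r\to\Sigma$ in probability. For every $t\in\mathbb R^p$ and every deterministic sequence $v\in\mathbb R^r$ with $\sum_kv_k^4=O(n)$,
$$E\exp(i\,v^\top Wt/\sqrt n)-\exp\{-\|v\|^2\,t^\top\Sigma t/(2n)\}\to0 .$$

We treat $\Sigma$ as known, although any consistent estimate would do. Condition 2 holds for i.i.d. centered rows with covariance $\Sigma$. It also holds under Mendelian inheritance.

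**Proposition 1.** *Let the subjects belong to an outbred pedigree with $r=O(n)$ members, whose average additive relationship tends to zero. Let founder haplotypes be i.i.d. in $\{0,1\}^p$ with nonsingular covariance, with no recombination within the gene. If $q=o(n)$, then $G$ has the form in (1), with $K$ the additive relationship matrix, and Conditions 1 and 2 hold.*

### 2.2 Test statistics

A *transformation* maps $\tilde Y$ to a vector $T$ with $Z^\top T=0$. It does not use the genotypes, so one computation serves every gene. Put
$$U(T)=G^\top T/(T^\top KT)^{1/2}.$$
The Burden statistic with weights $\mathbf w$ is $\mathbf w^\top U(T)$, and the SKAT statistic is $\|U(T)\|^2$. The standardization is retrospective, as in Jakobsdottir and McPeek (2013).

As competitors we allow all tests $\phi(\tilde Y,W)$, including those that know $f$ and $\theta$. Such a test is *calibrated* if $E(\phi\mid\tilde Y)\le\alpha_0+o_p(1)$. This is the relevant requirement in a genome scan, where every gene is tested against the same phenotype.

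## 3 The proposed method

### 3.1 The locally most powerful tests

Under $H_0$ define
$$m=E(b\mid\tilde Y),\qquad \rho=\theta^{-1}\tilde K^{+}\tilde Xm,\qquad J_n=\frac{\rho^\top K\rho}{n}=\frac{\|m\|^2}{n\theta^2}.$$
Since $m$ lies in the row space of $\tilde X$, we have $X^\top\rho=m/\theta$ and $U(\rho)=W^\top m/\|m\|$.

For Gaussian errors, $G^\top\rho$ is the usual mixed-model score. For $K=I$ without covariates, Tweedie's formula shows that $\rho$ is the transformation of Liu and Wang, up to sign. In general each coordinate of $\rho$ depends on the phenotypes of relatives.

For a prior $\Pi$ on $h$, not concentrated at zero, let
$$L_\Pi(J,U)=\int\exp\{J^{1/2}h^\top U-\tfrac12J\,h^\top\Sigma h\}\,d\Pi(h).$$
Let $c(J)$ be its upper $\alpha_0$-quantile when $U\sim N(0,\Sigma)$, and put $\phi_\Pi(J,U)=1\{L_\Pi(J,U)>c(J)\}$.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(a) Both $J_n$ and $1/J_n$ are $O_p(1)$. The law of $U(\rho)$ given $\tilde Y$ converges in probability to $N(0,\Sigma)$.*

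*(b) The alternative $\beta=h/\sqrt n$ is contiguous to $H_0$, and its likelihood ratio based on $(\tilde Y,W)$ satisfies*
$$\log\Lambda_h=J_n^{1/2}h^\top U(\rho)-\tfrac12J_n\,h^\top\Sigma h+o_p(1).$$

*(c) The test $\phi_\Pi\{J_n,U(\rho)\}$ is calibrated. The $\Pi$-average power of any calibrated test exceeds that of this test by at most $o(1)$.*

A point mass at $h$ gives the one-sided Burden test with weights $h$. By Le Cam's third lemma, its power is
$$E\,\Phi\{(J_nh^\top\Sigma h)^{1/2}-z_{1-\alpha_0}\}+o(1).$$
The prior $N(0,\tau^2I)$ gives $U^\top(I+\tau^2J_n\Sigma)^{-1}U$, a ridge statistic of the kind studied by Liu, Li and Lin (2022). It tends to SKAT as $\tau\to0$.

### 3.2 Selecting a transformation with an artificial variant

Let $T_1,\dots,T_N$ be a library of transformations, which may use independent random seeds. Put $s=1/(\sqrt n\log n)$ and proceed as follows.

1. Draw $\xi\sim N(0,I_r)$ and form $Y^*=\tilde Y+\sqrt s\,\tilde X\xi$.
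2. For each $j$, compute $v_j=X^\top T_j(Y^*)/\|X^\top T_j(Y^*)\|$, with $0/0=0$.
3. Let $\hat\jmath$ maximize $\xi^\top v_j$. Return $\hat T=T_{\hat\jmath}(Y^*)$ and $\hat J=(\xi^\top v_{\hat\jmath})^2/(ns)$.

Here $\xi^\top v_j$ is the Burden statistic of the artificial variant $X\xi$. This variant is strong enough to rank very many candidates. Yet it changes the law of the phenotype only by raising $\theta$ to $\theta+s$, which cannot be detected. Selection by added noise goes back at least to Breiman (1992); see also Oliveira et al. (2024).

Put $e_j=m^\top v_j/(\theta\sqrt n)$. Then $e_j/J_n^{1/2}$ is the conditional null correlation between the Burden statistic from $T_j$ and the optimal one.

**Theorem 2.** *Assume Conditions 1 and 2, and $\log N=o(\sqrt n/\log n)$. Then*
$$\max_{j\le N}\big|\xi^\top v_j/\sqrt{ns}-e_j\big|=o_p(1).$$
*Suppose further that $\min_j\|X^\top T_j(Y^*)-m/\theta\|=o_p(\sqrt n)$. Then*
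$$U(\hat T)-U(\rho)=o_p(1),\qquad \hat J-J_n=o_p(1) \tag{2}$$
*under $H_0$ and under local alternatives, and $\phi_\Pi\{\hat J,U(\hat T)\}$ has the optimality in Theorem 1(c).*

No regularity of the $T_j$ is required, so the library may contain any existing analysis pipeline.

### 3.3 Consistent estimators of the optimal transformation

Suppose now that $f$ is absolutely continuous. Write $\psi=-f'/f$ and $I(f)=E\psi(\epsilon_1)^2$.

**Theorem 3.** *Assume Conditions 1 and 2, and $I(f)<\infty$. There are two libraries, neither depending on $f$ or $\theta$, with the following properties.*

*(a) The first yields (2) whenever $E|\epsilon_1|^{2+\delta}<\infty$ for some $\delta>0$.*

*(b) The second yields (2) whenever $f$ is log-concave and $q=o(n)$. Its cost is $O\{(1+\|K\|)^8\log n\}$ multiplications of a vector by $X$, by an orthonormal basis of $Z$, or by their transposes.*

The first library consists of the optimal transformations for a net of histogram densities, and we claim no fast implementation. The second uses Langevin sampling with monotone working scores, a class used for independent data by Feng et al. (2024).

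**Remark 1.** Because $\|K\|=O(n)$, the cost in (b) is always polynomial. If $X$ has $O(n)$ nonzero entries and $q$ and $\|K\|$ are bounded, the products take $O(n\log n)$ operations in all. Part (a) covers all six error laws simulated by Liu and Wang. Part (b) covers their normal, skew-normal and $\chi^2_5$ errors.

## 4 Computational limits

We now show that the restriction on $f$ in Theorem 3(b) cannot simply be dropped. Let $H\in\{0,1\}^{n\times d}$ have i.i.d. rows, each with ones in a uniformly chosen set of four positions. In the noisy 4-XOR problem one observes $H$ and labels $y\in\{\pm1\}^n$. In the *random* case the labels are independent fair signs. In the *planted* case, given a uniform $x\in\{0,1\}^d$, they are independent with means $\gamma(-1)^{(Hx)_j}$.

**Hypothesis 1.** For every $C_0>0$ and $\gamma\in(0,1/2]$ there is $c>0$ such that, with $n=\lceil C_0d/\gamma^2\rceil$, every randomized algorithm running in time $O(e^{cd})$ distinguishes the two cases with advantage $o(1)$. The *uniform version* asserts that $c$ can be chosen to depend on $C_0$ only.

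Both versions are unproved. The first is the exponential form of the sparse parity assumption (Alekhnovich, 2003), supported by sum-of-squares lower bounds (Schoenebeck, 2008; Kothari et al., 2017). The second reflects the conjectured time–sample tradeoff, which depends on $n$ and $\gamma$ through $n\gamma^2$ (Bresler and Harbuzova, 2026; Mao, 2026).

Take $p=1$, $\Sigma=1$, the intercept as the only covariate, and
$$K=\frac{I+\kappa^2HH^\top}{1+4\kappa^2},\qquad \epsilon_j=\lfloor Bz_j\rfloor+\nu_j, \tag{3}$$
with $z_j,\nu_j$ independent standard normal. For $n=O(d)$ the matrix $K$ has $O_p(n)$ nonzero entries. The error density is a normal location mixture with all moments finite.

The value $\kappa^2=1/12$ gives $K=\frac34I+\frac1{16}HH^\top$. This is the relationship matrix of $n$ subjects whose grandparents are drawn from $d$ founders, ignoring sexes, and whose parents have no other children. In that case $G$ is a standardized Mendelian genotype of allele frequency $1/2$. For other $\kappa$ we take $X=[I,\kappa H]/(1+4\kappa^2)^{1/2}$ and standard normal $W$.

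**Theorem 4.** *Assume Hypothesis 1 and fix $\varepsilon\in(0,1)$. There are constants $C_0,\gamma,\kappa,B,\theta,h$ such that the following hold in model (3), with $n=\lceil C_0d/\gamma^2\rceil$, $\beta=h/\sqrt n$, and probabilities averaged over $H$.*

*(a) The one-sided Burden test from Theorem 3(a) has size $\alpha_0+o(1)$ and power at least $1-\varepsilon-o(1)$.*

*(b) Every test computable from $(H,Y,G)$ in time $e^{o(n)}$ has power at most its size plus $\varepsilon+o(1)$, even if it knows $f$ and all the parameters.*

*Under the uniform version one may take $\kappa^2=1/12$, the Mendelian pedigree.*

For subject-by-subject transformations no hypothesis is needed. Set $\alpha=\Gamma=0$ and consider statistics $G^\top L\chi(Y)$. Here $\chi$ is applied to each coordinate and has null mean zero and finite positive variance, and $L$ is any matrix determined by the pedigree and the model. Define the *efficacy* as the squared derivative of the mean at $\beta=0$ divided by the null variance, given $H$. By Theorem 1, the corresponding quantity for the optimal test is $nJ_n$.

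**Proposition 2.** *For every $\varepsilon>0$ the constants can be chosen with $\kappa^2=1/12$ so that, with probability tending to one, every such statistic has efficacy at most $\varepsilon nJ_n$.*

## 5 Discussion

Relatedness leaves the statistical conclusion of Liu and Wang intact: one transformation, estimated once, gives optimal local power. What it can destroy is the low cost, and sparsity of the kinship matrix does not prevent this.

The lower bounds use a worst-case error density with a faint periodic ripple, together with a low heritability. They do not show that real traits are hard. The positive results are first-order and pointwise in $(f,\theta)$, for a fixed level and a fixed number of variants. We have not studied genome-wide significance levels or finite-sample performance, and the exponent in Theorem 3(b) is not optimized. It would be useful to identify the non-log-concave densities for which optimal power is attainable in polynomial time on every pedigree.

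## Supplementary materials

Symbols introduced in a proof are local to it.

### A. A stability lemma

Let $E_t$ and $m_t$ denote the null expectation and the posterior mean of $b$ when $\theta$ is replaced by $t$. Put $R(t)=E_t\|b-m_t\|^2$ and $\mathcal C=\operatorname{Cov}(b\mid\tilde Y)$.

**Lemma 1.** *Let $r=O(n)$. Let $t,t'$ lie in a fixed compact subset of $(0,\infty)$, with $|t-t'|\le n^{-1/2}$. The two null laws are at total variation distance $O(\sqrt n|t-t'|)$, and*
$$|R(t)-R(t')|+E_t\|m_t-m_{t'}\|^2=O(n^{3/2}|t-t'|).$$
*Moreover, $E\|\mathcal C\|=O(n^{3/4})$.*

*Proof.* The $\chi^2$ divergence between the two laws of $(b,\epsilon)$ is
$$\{1-(t/t'-1)^2\}^{-r/2}-1=O(n|t-t'|^2),$$
which gives the first claim. Since $E_{t'}\|b-m_{t'}\|^4=O(n^2)$, the Cauchy–Schwarz inequality gives
$$R(t)+E_t\|m_t-m_{t'}\|^2=E_t\|b-m_{t'}\|^2\le R(t')+O(n^{3/2}|t-t'|).$$
Exchanging $t$ and $t'$ completes the second claim.

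For the last we adapt the Gaussian side channel of Eldan (2020) and El Alaoui and Montanari (2022). Write $b=b_0+b_1$, with independent summands of variances $\theta-\delta$ and $\delta=n^{-3/4}$. Then
$$\mathcal C=E\{\operatorname{Cov}(b\mid\tilde Y,b_1)\mid\tilde Y\}+\operatorname{Cov}\{E(b\mid\tilde Y,b_1)\mid\tilde Y\}.$$
The vector $b-\theta b_1/\delta$ is independent of $(b,\epsilon)$, hence of $\tilde Y$, and has covariance at most $(\theta^2/\delta)I$. This bounds the first term by $(\theta^2/\delta)I$. The second term has expected trace $R(\theta)-R(\theta-\delta)=O(n^{3/2}\delta)$. ∎

### B. Proof of Theorem 1

*(a)* Clearly $E\|m\|^2\le r\theta$. For a lower bound, let $a=\tilde X^\top(\tilde K+I)^{-1}\tilde Y$. Then $E\|a\|^2=O(n)$. Also $a^\top b$ has mean $\theta\operatorname{tr}\{\tilde K(\tilde K+I)^{-1}\}$ and variance $O(n)$, and so its conditional expectation $a^\top m$ has the same mean and variance $O(n)$. Condition 1 and $\|m\|\ge a^\top m/\|a\|$ give $1/J_n=O_p(1)$.

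By Jensen's inequality, $E\sum_km_k^4\le3r\theta^2$. Since $W$ is independent of $\tilde Y$, Condition 2 gives the conditional normal limit.

*(b)* The alternative shifts $b$ by $Wh/\sqrt n$. Hence
$$\Lambda_h=\exp\Big\{\frac{h^\top W^\top m}{\theta\sqrt n}-\frac{\|Wh\|^2}{2n\theta}\Big\}\,E(e^{S}\mid\tilde Y,W),\qquad S=\frac{h^\top W^\top(b-m)}{\theta\sqrt n}. \tag{4}$$
We have $E(\Lambda_h\mid W)=1$ and $E(\Lambda_h^2\mid W)\le\exp\{\|Wh\|^2/(n\theta)\}=O_p(1)$. Thus $\Lambda_h$ is uniformly integrable, and contiguity follows.

Let $b,b'$ be conditionally independent draws from the posterior. Put $D=b-m$ and $D'=b'-m$. Given $\tilde Y$, the second moments of $D^\top D'$ and $m^\top D$ are at most $\|\mathcal C\|\operatorname{tr}\mathcal C$ and $\|\mathcal C\|\|m\|^2$. By Lemma 1, both inner products are $o_p(n)$. Since $\|b\|^2=r\theta+O_{L^2}(\sqrt n)$,
$$\|D\|^2=\operatorname{tr}\mathcal C+o_p(n),\qquad \operatorname{tr}\mathcal C=r\theta-\|m\|^2+o_p(n).$$

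We use the two-copy argument of Diaconis and Freedman (1984). Put
$$\sigma_n^2=h^\top\Sigma h\,\operatorname{tr}\mathcal C/(n\theta^2),\qquad \varphi(t)=E(e^{itS}\mid\tilde Y,W).$$
Condition 2, applied to $D$ and to $D-D'$, gives
$$E\{\varphi(t)\mid\tilde Y\}=e^{-t^2\sigma_n^2/2}+o_p(1),\qquad E\{|\varphi(t)|^2\mid\tilde Y\}=e^{-t^2\sigma_n^2}+o_p(1).$$
Therefore $\varphi(t)-e^{-t^2\sigma_n^2/2}=o_p(1)$. As $\sigma_n$ is tight, the law of $S$ given $(\tilde Y,W)$ approaches $N(0,\sigma_n^2)$ in probability.

Also $E(e^{2S}\mid\tilde Y,W)=O_p(1)$. Indeed, $W^\top m/\sqrt n$ is tight, and
$$E[\exp\{2h^\top W^\top b/(\theta\sqrt n)\}\mid W]=\exp\{2\|Wh\|^2/(n\theta)\}.$$
It follows that $E(e^S\mid\tilde Y,W)=e^{\sigma_n^2/2}+o_p(1)$. Substitute this in (4) and use $W^\top W/r\to\Sigma$.

*(c)* For $J>0$ the function $L_\Pi(J,\cdot)$ is convex, analytic and nonconstant. Its law under $N(0,\Sigma)$ therefore has no atoms and is supported on an interval. So $c(J)$ is continuous, and $c(J)\le1/\alpha_0$ by Markov's inequality. Convergence to a nondegenerate normal law is uniform over convex sets. Thus $\phi^*=\phi_\Pi\{J_n,U(\rho)\}$ satisfies $E(\phi^*\mid\tilde Y)=\alpha_0+o_p(1)$.

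Let $\bar\Lambda=\int\Lambda_h\,d\Pi(h)$, which is uniformly integrable. The integrand of $L_\Pi$ is at most $\exp(U^\top\Sigma^{-1}U/2)$. Part (b) and dominated convergence on the events $\{\|U(\rho)\|\le A\}$ give $\bar\Lambda-L_\Pi=o_p(1)$. For any test $\phi$,
$$(\phi^*-\phi)\{\bar\Lambda-c(J_n)\}\ge-|\bar\Lambda-L_\Pi|,$$
and the left side is uniformly integrable. If $\phi$ is calibrated, then $E\{c(J_n)(\phi^*-\phi)\}\ge-o(1)$. Hence $E\{(\phi^*-\phi)\bar\Lambda\}\ge-o(1)$. ∎

### C. Proof of Theorem 2

Put $b^*=b+\sqrt s\,\xi$ and $\theta^*=\theta+s$. The Gaussian vector $\zeta=\xi-\sqrt s\,b^*/\theta^*$ has covariance at most $I$. It is independent of $(b^*,\epsilon)$ and the seeds, hence of all the $v_j$. Therefore $\max_j|\zeta^\top v_j|=O_p(\sqrt{\log2N})=o_p(\sqrt{ns})$. Uniformly in $j$,
$$\frac{\xi^\top v_j}{\sqrt{ns}}=\frac{b^{*\top}v_j}{\theta^*\sqrt n}+o_p(1)=\frac{b^\top v_j}{\theta\sqrt n}+o_p(1).$$

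Let $k$ be the index at which $|\xi^\top v_j/\sqrt{ns}-e_j|$ is largest. It is a function of $\tilde Y$, $\xi$ and the seeds. Given these, $b$ has mean $m$ and covariance $\mathcal C$. Lemma 1 gives $(b-m)^\top v_k=O_p(n^{3/8})$, which proves the first claim.

Under the further assumption, $\max_je_j=J_n^{1/2}+o_p(1)$, so the same holds for $e_{\hat\jmath}$. Since $1/J_n=O_p(1)$, we obtain $\|v_{\hat\jmath}-m/\|m\|\|=o_p(1)$ and $\hat J-J_n=o_p(1)$. The difference
$$U(\hat T)-U(\rho)=W^\top(v_{\hat\jmath}-m/\|m\|)$$
has conditional second moment $\operatorname{tr}\Sigma\cdot\|v_{\hat\jmath}-m/\|m\|\|^2$. This proves (2) under $H_0$, and contiguity extends it to local alternatives. By the continuity established in B(c), the two tests agree with probability tending to one. ∎

### D. Proof of Theorem 3

The vector $Y^*$ follows the null model with variance $\theta^*$, and $m+\sqrt s\,\xi=E(b^*\mid Y^*,\xi)$. Hence
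$$E\|m+\sqrt s\,\xi-m_{\theta^*}(Y^*)\|^2=R(\theta^*)-R(\theta)=o(n).$$
It therefore suffices to show that
$$\min_j\|X^\top T_j(Y^*)-m_{\theta^*}(Y^*)/\theta^*\|=o_p(\sqrt n). \tag{5}$$

**Part (a).** Cover $[-A_n,A_n]$ by bins of width $a_n$, where $A_n=n^{1/4}\log^{-5}n$ and $a_n=n^{-1/4}\log^{-2}n$. Let $\mathcal F_n$ consist of the densities
$$(1-1/n)f_0+\tfrac3{2n}(1+|x|)^{-4},$$
where $f_0$ is a histogram on these bins whose bin probabilities are multiples of $n^{-2}$. Then $\log|\mathcal F_n|=O(\sqrt n/\log^2n)$.

Replace $\sqrt f$ by its averages over the bins. By Poincaré's inequality, the squared $L^2$ error is at most
$$a_n^2I(f)/4+P(|\epsilon_1|>A_n)=O(a_n^2).$$
Normalizing, rounding and mixing give $g\in\mathcal F_n$ with $\int(\sqrt f-\sqrt g)^2=O(a_n^2)$.

Since $I(f)<\infty$, the density $f$ is bounded, and so $f/g\le Cn(1+|x|)^4$. Use the inequality $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$ separately on $|x|\le n$ and on $|x|>n$. It gives
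$$\mathrm{KL}(f\|g)=O(a_n^2\log n)+O(n^{-2}\log n)=o(s).$$

Draw a seed $V$ uniform on $(0,1)$. The library consists of the transformations $\rho$ computed as if the parameters were $(t,g)$, for $g\in\mathcal F_n$ and $t=(k+V)s$ with $0\le k\le n$. Its size satisfies the requirement of Theorem 2. Write $m_{t,g}$ for the corresponding posterior mean.

We use the identity of Verdú (2010). Let $P$ and $Q$ be laws on a Euclidean space with finite second moments, and observe $A\sim P$ with added $N(0,tI)$ noise. Then the posterior means under $P$ and $Q$ satisfy
$$\int_0^\infty E_P\|\hat A_{P,t}-\hat A_{Q,t}\|^2\,t^{-2}\,dt=2\,\mathrm{KL}(P\|Q).$$
The component of $\tilde Y$ orthogonal to the range of $\tilde X$ depends only on $\epsilon$. Conditionally on it, $\tilde X^+\tilde Y$ is $A=\tilde X^+\epsilon$ plus $N(0,tI)$ noise on the row space of $\tilde X$. Moreover $m_{t,g}=\tilde X^+\tilde Y-\hat A$, with $\hat A$ computed under $g$. Apply the identity conditionally, and then use the chain rule and data processing. We obtain
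$$\int_0^\infty E_t\|m_t-m_{t,g}\|^2\,t^{-2}\,dt\le2n\,\mathrm{KL}(f\|g)=o(ns).$$

For large $n$, exactly one grid point $t$ lies in $[\theta^*,\theta^*+s)$, and it is uniformly distributed there. Averaged over $V$, therefore, $E_t\|m_t-m_{t,g}\|^2=o(n)$. By Lemma 1, the laws at $t$ and $\theta^*$ are at total variation distance $o(1)$, and $\|m_t(Y^*)-m_{\theta^*}(Y^*)\|=o_p(\sqrt n)$. This proves (5).

**Part (b).** Enumerate the pairs $(\psi_j,t_j)$, where $t_j$ is a positive rational and $\psi_j$ is continuous, strictly increasing and piecewise linear, with finitely many rational parameters. Let $\mu_j$ be the least slope of $\psi_j$, and let $\Psi_j'=\psi_j$. Let the columns of $Q$ be an orthonormal basis of $Z$. Define a density on $\mathbb R^{q+r}$ by
$$\mathsf P_j(a,b)\propto\exp\Big\{-\frac{\|b\|^2}{2t_j}-\sum_i\Psi_j(\epsilon_i)\Big\},\qquad \epsilon=Y^*+Qa-\tilde Xb.$$
Let $m^{(j)}$ be its mean of $b$. The true conditional law $\mathsf P$ of $(Q^\top\epsilon,b^*)$ given $Y^*$ has the same form, with $(\psi,\theta^*)$ in place of $(\psi_j,t_j)$.

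*Approximation.* Since $Q^\top\tilde X=0$, the Hessian of $-\log\mathsf P_j$ is at least $M=\operatorname{diag}(\mu_jI_q,I_r/t_j)$. The inequalities of Bakry and Émery (1985) and Otto and Villani (2000) then give, for the Wasserstein distance in the norm $(x^\top Mx)^{1/2}$,
$$W_{2,M}^2(\mathsf P,\mathsf P_j)\le E_{\mathsf P}\|M^{-1/2}\nabla\log(\mathsf P/\mathsf P_j)\|^2 .$$

Because $Z$ contains the intercept, replacing $\psi_j$ by $\psi_j(\cdot+c_j)$ only translates $a$, by a vector of length $|c_j|\sqrt n$. Choose $c_j$ so that $\Delta=\psi-\psi_j(\cdot+c_j)$ has mean zero under $f$, and put $\eta_j=E\Delta(\epsilon_1)^2$. After this translation, the two blocks of the gradient are
$$-Q^\top\Delta(\epsilon)\qquad\text{and}\qquad\tilde X^\top\Delta(\epsilon)-(1/\theta^*-1/t_j)b .$$
Averaging over $Y^*$ gives
$$E\|m_{\theta^*}-m^{(j)}\|^2\le t_j^2\{\eta_j\operatorname{tr}\tilde K+r\theta^*(1/\theta^*-1/t_j)^2\}+t_jq\eta_j/\mu_j . \tag{6}$$
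The same calculation shows that $W_2(\delta_0,\mathsf P_j)=O_p(\sqrt n)$ for fixed $j$.

As $\psi$ is nondecreasing, it is an $L^2(f)$ limit of centered, strictly increasing, piecewise linear functions. Rational approximations of any one of these have $c_j\to0$. So $\eta_j$ and $|t_j-\theta|$ can be made arbitrarily small. Since $q=o(n)$, the limit superior of (6) divided by $n$ is arbitrarily small for a suitable fixed $j$.

*Computation.* Put $\ell=\lceil(\log n)^{1/8}\rceil$ and $\omega=\ell\lceil1+\|K\|\rceil$. For each $j\le\ell$, run $\omega^2$ independent unadjusted Langevin chains for $\mathsf P_j$. Each starts at zero and takes $\omega^5$ steps of size $\omega^{-4}$. Let $T_j$ be the average of $P_Z\psi_j(\epsilon)$ over the final states. This takes $O(\omega^8)$ gradient evaluations, which is the stated cost.

Theorem 1 of Dalalyan and Karagulyan (2019) concerns a $\mu$-strongly convex potential on $\mathbb R^D$ with $L$-Lipschitz gradient. After $k$ steps of size $\delta\le2/(\mu+L)$, the $W_2$ error is at most
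$$(1-\mu\delta)^kW_2(\text{initial law},\text{target})+1.65(L/\mu)\sqrt{\delta D}.$$
For fixed $j$, $\mu$ is constant and $L=O(\omega/\ell)$, so this bound is $O_p(\sqrt n/\omega)$.

The map $(a,b)\mapsto\tilde X^\top\psi_j(\epsilon)$ is $O(\omega/\ell)$-Lipschitz. By integration by parts, its mean under $\mathsf P_j$ is $m^{(j)}/t_j$. The covariance of $\mathsf P_j$ has trace $O(n)$. Hence both the bias and the Monte Carlo error of $X^\top T_j$ are $O_p(\sqrt n/\ell)$. Together with (6), this proves (5). ∎

### E. Proof of Theorem 4

Choose $\tau>0$ with $\Phi(\tau-z_{1-\alpha_0})>1-\varepsilon$. For a large integer $v$ with $v\kappa^2\ge1$, set
$$\eta=e^{-2\pi^2(v+1)},\qquad\gamma=3\eta,\qquad M=I+\kappa^2HH^\top,$$
$$\theta=(v+1)(1+4\kappa^2),\qquad h^2=\tau^2(1+4\kappa^2)C_0/\gamma^2 .$$
Then $Xb\sim N\{0,(v+1)M\}$, and $\beta^2K=\{1-o(1)\}\tau^2M/d\preceq\tau^2M/d$.

We take $\alpha=\Gamma=0$. The constant $C_0$ will be absolute, and $B$ is chosen last. Conditions 1 and 2 hold for all $H$ outside an event of probability $o(1)$. In the pedigree case this follows from Proposition 1, because the squared column sums of $H$ add up to $O_p(n)$.

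**Step 1: the optimal test is powerful.** Write $Xb=H\bar a+u$, where $u\sim N\{0,(v+1)I\}$ is independent of $\bar a$. Here $u=\{(v+1)/\theta\}^{1/2}Ob$ for a matrix $O$ with orthonormal rows. For $a\in\mathbb R^d$ define
$$F(a)=\sum_j\cos2\pi(u+\nu+Ha)_j,\qquad F_1(a)=\sum_ju_j\sin2\pi(u+\nu+Ha)_j .$$
Let $\bar F,\bar F_1$ be their means given $H$, and put $\eta_1=e^{-2\pi^2}\eta$. Then $\bar F(0)=n\eta_1$. Stein's lemma gives $\bar F_1=2\pi(v+1)\bar F$.

By periodicity we may restrict $a$ to $[0,1]^d$. For independent signs $\varsigma$ we have $E\|H^\top\varsigma\|_1\le2\sqrt{nd}$. Symmetrization and contraction therefore bound $E\sup|F-\bar F|$ by a multiple of $\sqrt{nd}$, and $E\sup|F_1-\bar F_1|$ by a multiple of $\sqrt{(v+1)nd}$. By the Efron–Stein inequality, both suprema have variance $O(n)$. So for an absolute constant $C$, with probability tending to one,
$$\sup|F-\bar F|\le C\sqrt{nd},\qquad\sup|F_1-\bar F_1|\le C(v+1)\sqrt{nd}.$$

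Let $\hat a$ maximize $\sum_j\cos2\pi(\tilde Y-Ha)_j$, and put $\sigma_j=\sin2\pi(\tilde Y-H\hat a)_j$. Modulo one we have $Y\equiv H\bar a+u+\nu$, and the intercept equals $H\mathbf 1/4$. Thus the criterion is a reparametrization of $F$, and $u^\top\sigma=F_1(a^\circ)$ for a maximizer $a^\circ$ of $F$. Consequently
$$u^\top\sigma\ge(v+1)\{2\pi n\eta_1-(4\pi+1)C\sqrt{nd}\}.$$

We have $n\eta_1^2\ge C_0e^{-4\pi^2}d/9$. Fix $C_0$ so large that $n\eta_1^2\ge d$ and the last bound exceeds $2(v+1)n\eta_1$. The variable $u^\top\sigma/n$ is bounded in $L^2$. Hence $E(u\mid\tilde Y,H)^\top\sigma\ge(v+1)n\eta_1$ with probability tending to one. Since $\|\sigma\|^2\le n$, on this event
$$nJ_n=\frac{\|m\|^2}{\theta^2}\ge\frac{\|E(u\mid\tilde Y,H)\|^2}{\theta(v+1)}\ge\frac d{1+4\kappa^2}. \tag{7}$$
Thus $h^2J_n\ge\tau^2-o(1)$. Part (a) follows from Theorems 1 and 3(a).

**Step 2: simulating phenotypes from an XOR instance.** Under $H_0$ we can write $Y=Y_0+N$, where
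$$N\sim N(0,M),\qquad Y_0=Ha+\zeta+\lfloor Bz\rfloor,$$
$$a\sim N(0,v\kappa^2I),\qquad\zeta\sim N\{0,(v+1)I\},$$
and $N,a,\zeta,z$ are independent given $H$.

The fractional part $\{\zeta_j\}$ has density $w(t)=1+2\sum_{k\ge1}\eta^{k^2}\cos2\pi kt$. Let $w_o$ collect the terms with odd $k$, and put $w_e=w-w_o$. Then $|w_e-1|\le3\eta^4$, $|w_o|\le\gamma w_e$, and $w(t-1/2)=w_e(t)-w_o(t)$.

Given an instance $(H,y)$, the *sampler* draws independently:

- each $t_j$ from the density $w_e+y_jw_o/\gamma$;
- $\varrho$ uniform on $[0,1)^d$;
- $z\sim N(0,I)$.

It returns $Y_0'=\{t+H\varrho\}+\lfloor Bz\rfloor$. In the planted case, given $(H,x)$, the $t_j$ are independent with densities $w\{t-(Hx)_j/2\}$.

Compare this with an *ideal sampler* that knows $x$ and draws $t$ in the same way. It draws $a\sim N(0,v\kappa^2I)$ and sets $\varrho=\{a-x/2\}$. It draws $\zeta$ from $N\{0,(v+1)I\}$ conditioned on $\{\zeta\}=\{t-Hx/2\}$. Finally it replaces $z$ by $z+\lfloor Ha+\zeta\rfloor/B$. Its output is $Ha+\zeta+\lfloor Bz\rfloor$, which given $H$ has exactly the law of $Y_0$.

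Let $\mathcal D$ be the KL divergence of the ideal output from that of the sampler, given $(H,x,y)$. Apply the chain rule to $(t,\varrho,z)$. For large $B$,
$$E\mathcal D\le3d\,e^{-4\pi^2v\kappa^2}+\frac{E\|\lfloor Ha+\zeta\rfloor\|^2}{2B^2}\le\lambda d,\qquad\lambda=4e^{-4\pi^2v\kappa^2}. \tag{8}$$
The first term bounds the $\chi^2$ divergences of $d$ wrapped normal laws from the uniform law.

**Step 3: with random labels, a test almost never has an advantage.** For any test $\phi$ put
$$A(y_0)=E\{\phi(y_0+N+\beta G,G)-\phi(y_0+N,G)\mid H\}.$$
Its power minus its size is $EA(Y_0)$.

Let $Q_0$ be the law of $Y_0'$ given $H$ in the random case, where each $t_j$ has density $w_e$. The density of $Q_0$ relative to $\mathcal N=N(0,B^2I)$, at a point $y_0$, is at most $\prod_j(1+3\eta^4)\exp(|y_{0j}|/B^2)$. For large $B$ this gives $E_{\mathcal N}(dQ_0/d\mathcal N)^2\le e^{7n\eta^4}$.

Suppose that $Q_0(A\ge\varepsilon/4)=e^{-\Delta}>0$, and let $Q$ be $Q_0$ conditioned on this event. Then
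$$\mathrm{KL}(Q\|\mathcal N)\le\log E_{\mathcal N}(dQ/d\mathcal N)^2\le2\Delta+7n\eta^4 .$$
Let $Y_1\sim Q$, and let $\mathcal I$ be the Fisher information matrix for location of $Y_1+N$. Write $\operatorname{Ent}$ for differential entropy. De Bruijn's identity and the decrease of Fisher information under convolution give
$$\operatorname{tr}(M\mathcal I)\le2\{\operatorname{Ent}(Y_1+N)-\operatorname{Ent}(Y_1)\}\le2\,\mathrm{KL}(Q\|\mathcal N)+\operatorname{tr}M/B^2 . \tag{9}$$
The second inequality bounds $\operatorname{Ent}(Y_1+N)$ by its cross-entropy with $\mathcal N$. For large $B$ and $d$, the right side is at most $4\Delta+2C_0\eta^2d$.

A shift by a vector $g$ moves the law of $Y_1+N$ by at most $\frac12(g^\top\mathcal Ig)^{1/2}$ in total variation. Since $EGG^\top=K$,
$$\varepsilon/4\le E_QA\le\tfrac12\{\beta^2\operatorname{tr}(K\mathcal I)\}^{1/2}\le\tfrac\tau2(4\Delta/d+2C_0\eta^2)^{1/2}.$$
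Take $v$ so large that $2C_0\eta^2\le\varepsilon^2/(8\tau^2)$. Then, for every $H$,
$$Q_0(A\ge\varepsilon/4)\le e^{-c_1d},\qquad c_1=\varepsilon^2/(32\tau^2). \tag{10}$$

**Step 4: the reduction.** Let $c$ be the exponent in Hypothesis 1, and put $c_2=\frac12\min(c,c_1,1)$. We arrange that $32\lambda/\varepsilon^2<c_2$. Under Hypothesis 1, first fix $v$, which fixes $\gamma$ and $c$, and then take $\kappa$ large. Under the uniform version $c$ does not depend on $v$, so we keep $\kappa^2=1/12$ and enlarge $v$.

Suppose that a test running in time $e^{o(n)}$ has $EA(Y_0)\ge\varepsilon$ for infinitely many $d$. Given an instance, run the sampler $\lceil e^{c_2d}\rceil$ times. For each output, estimate $A$ by simulation, with error below $\varepsilon/8$ except with probability $e^{-d}$. This takes $O(d)$ calls to the test. Declare "planted" if some estimate is at least $3\varepsilon/8$.

The total time is $O(e^{cd})$. The test reads its inputs to finite precision, and the sampling can be carried out with total variation error $e^{-d}$ per run, which is negligible here.

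In the random case, (10) and a union bound show that "planted" is declared with probability $o(1)$.

In the planted case, let $P$ and $P'$ be the probabilities of $\{A\ge\varepsilon/2\}$ given $(H,x,y)$, under the ideal and actual samplers. Since $A\le1$, we have $EP\ge\varepsilon/2$. So $P\ge\varepsilon/4$ with probability at least $\varepsilon/4$. By (8), $\mathcal D\le8\lambda d/\varepsilon$ except with probability $\varepsilon/8$. When both hold, the inequality $P\log(1/P')\le\mathcal D+\log2$ yields
$$P'\ge\exp\{-32\lambda d/\varepsilon^2-O(1)\}.$$
Then $P'e^{c_2d}\to\infty$. So "planted" is declared with probability at least $\varepsilon/8-o(1)$ along the subsequence, contradicting the hypothesis. ∎

### F. Proof of Proposition 2

Use the constants of Section E with $\kappa^2=1/12$, so that $K\succeq\frac34I$. Normalize $\chi$ to have null variance one. Mehler's expansion in the polygenic effects writes $\operatorname{Cov}\chi(Y)$ as a convex combination of $I$ and entrywise powers of $K$. By Schur's product theorem, each of these is at least $\frac34I$. The null variance of the statistic is therefore at least $\frac34\operatorname{tr}(KLL^\top)$.

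Let $I_1$ be the Fisher information of the marginal null law of one phenotype. The squared derivative of the mean is at most
$$I_1\{\operatorname{tr}(LK)\}^2\le I_1\,n\operatorname{tr}(KLL^\top).$$
Hence the efficacy is at most $\frac43nI_1$.

One phenotype is distributed as $Y'+N(0,1)$, where $Y'=N(0,\theta)+\lfloor Bz_1\rfloor$. Splitting $Y'$ into its fractional and integer parts gives
$$\operatorname{Ent}(Y')\ge-3e^{-4\pi^2\theta}+\tfrac12\log(2\pi eB^2).$$
By the maximum entropy bound, the entropy of the phenotype is at most $\frac12\log(2\pi eB^2)+o(1)$ as $B\to\infty$. As in (9), it follows that $I_1\le7e^{-4\pi^2\theta}=7\eta^{8/3}$ for large $B$.

By (7), $nJ_n\ge3d/4$ with probability tending to one. The ratio of the efficacy to $nJ_n$ is then $O(C_0\eta^{2/3})$, which is below $\varepsilon$ for large $v$. ∎

### G. Proof of Proposition 1

List parents before offspring. Let $g_k$ be the genotype of member $k$, with mean $\mu$ and covariance $\Sigma$. For a founder put $W_k=g_k-\mu$. For a member with parents $a,b$ put
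$$W_k=\sqrt2\{g_k-(g_a+g_b)/2\}.$$
Solving this recursion gives $G=\mathbf1\mu^\top+XW$, where $XX^\top$ is the additive relationship matrix of the subjects.

The $W_k$ are bounded martingale differences. Their conditional covariance $C_k$ is $\Sigma$ for a founder. Otherwise it is $(\Delta_a\Delta_a^\top+\Delta_b\Delta_b^\top)/2$, where $\Delta_a$ is the difference between the two haplotypes of $a$.

Condition on all transmissions. As nobody is inbred, $C_k$ still has mean $\Sigma$. Moreover $C_k$ and $C_l$ are independent unless the parents of $k$ and of $l$ share a founder haplotype. If $\bar K$ is the relationship matrix of the whole pedigree, this sharing has probability at most
$$2\sum_{a\text{ parent of }k}\ \sum_{a'\text{ parent of }l}\bar K_{aa'}\le8\bar K_{kl}.$$
For $\sum_kv_k^4=O(n)$, each entry of $n^{-1}\sum_kv_k^2C_k$ thus has variance at most
$$Cn^{-2}\sum_{k,l}v_k^2v_l^2\bar K_{kl}\le C'\Big(n^{-2}\sum_{k,l}\bar K_{kl}\Big)^{1/2}\to0 .$$
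Also $\max_k|v_k|/\sqrt n\to0$, so the martingale central limit theorem gives the limit in Condition 2. Taking $v_k=1$ and using the martingale law of large numbers gives $W^\top W/r\to\Sigma$.

Finally, consider a Gaussian vector with covariance $\bar K$. Each coordinate has conditional variance at least $1/2$ given the earlier ones. So $\det K\ge2^{-n}$, while $\operatorname{tr}K=n$. By the arithmetic–geometric mean inequality, a fixed positive fraction of the eigenvalues of $K$ exceed $1/8$. Interlacing and $q=o(n)$ give Condition 1. ∎
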